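\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}

\newcommand{\bs}{\boldsymbol}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{{\rm d}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Cov}{{\mathbb C}{\rm ov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hI}{^{\rm (I)}}
\newcommand{\hII}{^{\rm (II)}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Attainable and extremal correlations in\\ Markov-modulated infinite-server systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
In this paper we ask which stationary correlations a Markov-modulated M/M/$\infty$ queue with $d$ background states can have. Blom, De Turck and Mandjes proved functional central limit theorems, with limits of Ornstein-Uhlenbeck type, for two variants: a job's service rate either follows the background process (Model~{\sc i}) or is fixed on arrival (Model~{\sc ii}). For Model~{\sc ii} with distinct service rates, and a background process that is sped up no more than the arrivals, we characterize the stationary covariance functions of the limit exactly. As $d$ varies they approximate every continuous covariance function, even if the arrivals are Poisson and the background process is reversible. We then prove lower bounds for the unscaled queues with an arbitrary irreducible background process, and give examples of matching order. The infimum of the correlation is $-1+\Theta(d^{-1})$ in Model~{\sc i} and $-1+\Theta(d^{-2})$ in Model~{\sc ii}. For Model~{\sc ii} with a reversible background process it is $-1+\pi^4/(2d^2)+O(d^{-3})$. The general lower bound for Model~{\sc ii} rests on an inequality, linear in $d$, for the trace of the resolvent of a transition rate matrix.
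\end{abstract}

\section{Introduction}

We consider an infinite-server queue driven by an irreducible Markov chain $J$ on $d$ states, the {\it background process}. With state $j$ come an arrival rate $\lambda_j$ and a service rate $\mu_j$; see \cite{DA,OP} for early work. The service rates can act in two ways.
\begin{itemize}
\item[$\circ$] In Model {\sc i} all jobs are served at the rate belonging to the current state of $J$.
\item[$\circ$] In Model {\sc ii} each job keeps the rate belonging to the state in which it arrived.
\end{itemize}

Blom, De Turck and Mandjes \cite{BDM} multiply the arrival rates by $N$ and the transition rates of $J$ by $N^\alpha$, and prove a functional central limit theorem ({\sc fclt}) for each model. The case of equal service rates had been treated in \cite{And}, and networks were later covered in \cite{Jan}. In all these papers the limit is of Ornstein-Uhlenbeck type. In Model {\sc i} its covariance is a single exponential in the lag. In Model {\sc ii} it is a combination of $d$ exponentials, with positive coefficients if $\alpha>1$.

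It is natural to hope that more can be said about the shape of these covariances. For the workload of a L\'evy-driven queue, for instance, the correlation function is nonnegative, nonincreasing and convex. Berkelmans, Cichocka and Mandjes \cite{BCM} prove this, and show by examples that it fails for Markov additive input. For the chain $J$ itself, the number of states limits oscillation through the eigenvalue bound of Dmitriev and Dynkin \cite{DD}; see \cite{BS,BL,Jia} for related recent work. That bound does not apply directly to a queue, which has infinitely many states. We are not aware of an earlier description of the attainable covariances of the modulated infinite-server queue, or of bounds on its correlations in terms of $d$.

Our contributions, all of which concern the stationary regime, are of two kinds.
\begin{itemize}
\item[$\circ$] We determine how far the description of the Model {\sc ii} limit in \cite{BDM} can be sharpened. For $\alpha\le 1$ and distinct service rates, Theorem \ref{thm:char} gives a necessary and sufficient condition for $\sum_{j=1}^d a_je^{-\mu_j|u|}$ to be the limiting covariance of a system with $d$ states. The condition is positive definiteness, up to an explicit nondegeneracy requirement. It follows (Theorem \ref{thm:dense}) that the limits approximate every continuous covariance function as $d$ varies. This remains true for Poisson arrivals, reversible $J$, and service rates in an arbitrarily short interval.

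\item[$\circ$] We determine how negative the correlation can be for given $d$ (Theorems \ref{thm:I} and \ref{thm:II}). Table \ref{tab} lists the answers. The two models differ in the exponent: to reach correlation $-1+\eps$, Model {\sc i} needs of the order of $\eps^{-1}$ states and Model {\sc ii} of the order of $\eps^{-1/2}$. In Model {\sc ii} the {\sc fclt} limit with reversible $J$ already has the optimal order. No choice of $N$, $\alpha$ or nonreversible $J$ gains more than a constant factor.
\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcc}
\hline
 & lower bound & upper bound\\ \hline
Model {\sc i}, unscaled, arbitrary $J$ & $1/(6d+20)$ & $\pi\tan(\pi/d)$\\
Model {\sc ii}, unscaled, arbitrary $J$ & $\pi^4/(2(8d+1)^2)$ & $\pi^4/(2d^2)$\\
Model {\sc ii}, unscaled, reversible $J$ & $\pi^4/(2(d+9)^2)$ & $\pi^4/(2d^2)$\\
Model {\sc ii}, {\sc fclt} limit with $\alpha\le1$, arbitrary $J$ & $\pi^4/(2(d+8)^2)$ & $\pi^4/(2d^2)$\\ \hline
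\end{tabular}
\caption{\label{tab}The infimum of one plus the stationary correlation, over all lags and all systems with $d\ge3$ states.}
\end{table}

The hardest entry is the lower bound in the second row, since many complex eigenvalues of the background process might resonate at the same frequency. Proposition \ref{prop:res} limits their joint effect. We do not determine the asymptotic constants in the first two rows.

Section 2 fixes notation and Section 3 identifies the attainable limits. Section 4 contains two inequalities for the background process, which are applied to Models {\sc i} and {\sc ii} in Sections 5 and 6. Section 7 gives a few numerical examples.

\section{Notation, preliminaries}

The chain $(J(t))_{t\in\R}$ is stationary and irreducible on $\{1,\ldots,d\}$, with $d\ge2$. It has rate matrix $Q=(q_{jk})$ and invariant distribution $\bs\pi=(\pi_j)$. A plain $\pi$ is the usual constant, and $\ii$ is the imaginary unit. All $\lambda_j$ and $\mu_j$ are positive. We write $M(t)$ for the stationary number of jobs. It is stochastically dominated by a Poisson variable, so we may define
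\[c(u):=\Cov(M(0),M(u)),\qquad r(u):=c(u)/c(0).\]
We let $\eps\hI(d)$ and $\eps\hII(d)$ be the infimum of $1+r(u)$, over all $u>0$ and all $(Q,\bs\lambda,\bs\mu)$ with $d$ states, in the two models. Spectral densities are normalized as $\hat c(\omega):=\int_\R e^{-\ii\omega u}c(u)\,\dd u$. The notation $f\asymp g$ means that $C^{-1}g\le f\le Cg$ on $\R$ for some constant $C>0$.

We give ${\mathbb C}^d$ the inner product $\langle g,h\rangle:=\sum_j\pi_j\bar g_jh_j$, and denote by $H$ the orthogonal complement of the constants. Let $A$ be the restriction of $-Q$ to $H$. Its eigenvalues $\gamma_1,\ldots,\gamma_{d-1}$ have positive real parts, and the operators $P_t:=e^{-tA}$ are contractions. For an operator $K$ on $H$ we put $\re K:=(K+K^*)/2$. The operator $S:=\re A$ is positive definite, because
\begin{equation}\label{dir}
\langle g,Sg\rangle=\frac12\sum_{j\ne k}\pi_jq_{jk}|g_j-g_k|^2 .
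\end{equation}

With $\Pi:=\bs1\bs\pi^{\rm T}$, let $D(s):=\int_0^\infty e^{-st}(e^{tQ}-\Pi)\,\dd t=(s+A)^{-1}(I-\Pi)$ for $\re s\ge0$. Then $D:=D(0)$ is the deviation matrix. Define $\Gamma_{jk}:=\pi_jD_{jk}+\pi_kD_{kj}$ and
\begin{equation}\label{Gam}
\Gamma[h]:=\sum_{j,k}\bar h_j\Gamma_{jk}h_k=2\re\langle h,Dh\rangle=2\langle Dh,SDh\rangle .
\end{equation}
This form is nonnegative, and it vanishes exactly on the constant vectors.

Under the scaling $\bs\lambda\mapsto N\bs\lambda$, $Q\mapsto N^\alpha Q$ with $\alpha>0$, the {\sc fclt} for Model {\sc ii} \cite[Sections 4.2 and 6]{BDM} gives a centered Gaussian limit. As $t\to\infty$, its covariance between times $t$ and $t+u$ tends to
\begin{equation}\label{v}
v(u):=\sum_{j=1}^de^{-\mu_j|u|}\Big(1_{\{\alpha\ge1\}}\frac{\pi_j\lambda_j}{\mu_j}+1_{\{\alpha\le1\}}\sum_{k=1}^d\frac{\lambda_j\lambda_k\Gamma_{jk}}{\mu_j+\mu_k}\Big).
\end{equation}
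We call $v$ the {\it limiting covariance} of the system.

\section{Attainable covariances for Model {\sc ii}}

We first compute the relevant spectral densities. We then identify all limiting covariances for fixed $d$, and finally let $d$ vary.

\subsection{Explicit formulae}

Let $h(\omega)$ be the vector with entries $h_j(\omega):=\lambda_j/(\mu_j+\ii\omega)$. Appendix A shows that the unscaled Model {\sc ii} has
\begin{equation}\label{chat}
\hat c(\omega)=\sum_j\frac{2\pi_j\lambda_j}{\mu_j^2+\omega^2}+\sum_{j,k}h_j(-\omega)h_k(\omega)\big(\pi_jD_{jk}(\ii\omega)+\pi_kD_{kj}(-\ii\omega)\big).
\end{equation}
Transforming \eqref{v}, and using the symmetry of $\Gamma$, gives
\begin{equation}\label{vhat}
\hat v(\omega)=1_{\{\alpha\ge1\}}\sum_j\frac{2\pi_j\lambda_j}{\mu_j^2+\omega^2}+1_{\{\alpha\le1\}}\,\Gamma[h(\omega)].
\end{equation}
Two consequences are used below.
\begin{itemize}
\item[$\circ$] The scaling replaces $D(s)$ by $N^{-\alpha}D(N^{-\alpha}s)$, and $D(\cdot)$ is bounded and continuous on the imaginary axis. By dominated convergence, the stationary covariance $c^{(N)}$ of the scaled queue satisfies
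\begin{equation}\label{conv}
N^{-\max\{1,2-\alpha\}}c^{(N)}(u)\to v(u)\quad\mbox{uniformly in }u.
\end{equation}
\item[$\circ$] The substitution
\begin{equation}\label{slow}
(\bs\lambda,Q)\mapsto(\delta\bs\lambda,\delta^2Q)
\end{equation}
multiplies the first term of \eqref{vhat} by $\delta$ and leaves the second unchanged. Every limiting covariance for $\alpha<1$ is therefore a uniform limit of limiting covariances for $\alpha=1$.
\end{itemize}

\subsection{A fixed number of states}

Fix $0<\mu_1<\cdots<\mu_d$. By partial fractions, the transforms of the functions $\sum_ja_je^{-\mu_j|u|}$ with real $a_j$ are exactly the functions
\begin{equation}\label{f}
f(\omega)=\frac{P(\omega^2)}{\prod_j(\mu_j^2+\omega^2)},\qquad P\mbox{ a real polynomial of degree at most }d-1.
\end{equation}
We determine which of these equal $\hat v$ for some $(Q,\bs\lambda)$.

\medskip
$\rhd$ We start with a necessary condition. The forms $\Gamma[h]$ and $\sum_{j,k}|h_j-h_k|^2$ are nonnegative and have the same kernel, so each is bounded by a multiple of the other. In addition,
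\begin{equation}\label{diff}
|h_j(\omega)-h_k(\omega)|^2=\frac{(\lambda_j\mu_k-\lambda_k\mu_j)^2+\omega^2(\lambda_j-\lambda_k)^2}{(\mu_j^2+\omega^2)(\mu_k^2+\omega^2)}.
\end{equation}
For $\alpha<1$, the function $f=\hat v$ therefore satisfies one of
\begin{equation}\label{cases}
{\rm (a)}\ \ f\asymp\frac1{1+\omega^2},\qquad{\rm (b)}\ \ f\asymp\frac1{(1+\omega^2)^2},\qquad{\rm (c)}\ \ f\asymp\frac{\omega^2}{(1+\omega^2)^2}.
\end{equation}
Case (b) occurs if all $\lambda_j$ are equal, case (c) if all $\lambda_j/\mu_j$ are equal, and case (a) otherwise. For $\alpha=1$ the first term of \eqref{vhat} forces (a).

\medskip
$\rhd$ Conversely, let $f$ satisfy \eqref{f} and one of the conditions \eqref{cases}, and first take $\alpha<1$. Set $(n,m):=(0,d-1)$, $(0,d-2)$, $(1,d-2)$ in cases (a), (b), (c), respectively. Then $P(x)=x^nP_0(x)$, where $P_0$ has degree exactly $m$ and is positive on $[0,\infty)$. The even real polynomial $P_0(-s^2)$ has no zeros on the imaginary axis. It thus factors as $y_0(s)y_0(-s)$, where $y_0$ is real, has degree $m$, and has all its zeros in the open {\it right} half-plane. With $y_*(s):=s^ny_0(s)$ we have $P(\omega^2)=|y_*(\ii\omega)|^2$.

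Let ${\mathcal V}$ be the space of real polynomials spanned by the monomials of degrees $n,\ldots,n+m$. It contains both $y_*$ and $P$. For $y\in{\mathcal V}$ write
\[\frac{y(s)}{\prod_j(s+\mu_j)}=\sum_j\frac{b_j}{s+\mu_j},\qquad b_j=\frac{y(-\mu_j)}{\prod_{k\ne j}(\mu_k-\mu_j)}.\]
As $y_*$ has no negative zeros, its coefficients $b_j$ alternate in sign. Changing the sign of $y_0$ if necessary, we have $(-1)^jb_j>0$ for all $j$ and all $y$ in a neighborhood of $y_*$.

We associate a queue with each such $y$. Put $\ell_j:=1$ in cases (a) and (b), and $\ell_j:=\mu_j$ in case (c). Writing $j\equiv k$ if $j$ and $k$ have the same parity, define
\[\sigma_j:=\sum_{k\equiv j}\frac{|b_k|}{\ell_k},\qquad\pi_j:=\frac{|b_j|}{2\sigma_j\ell_j},\qquad\lambda_j:=2\sigma_j\ell_j .\]
Both parity classes have mass $1/2$, and $\pi_j\lambda_j=|b_j|$. In case (b) we have $\sum_jb_j=0$, because $y$ has degree at most $d-2$. In case (c) we have $\sum_jb_j/\mu_j=0$, because $y(0)=0$. In either case $\sigma_1=\sigma_2$. Hence $\lambda_j$ is constant in case (b), and $\lambda_j/\mu_j$ is constant in case (c).

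Let $E_{jk}:=2\pi_k1_{\{j\equiv k\}}$, so that $E$ is the orthogonal projection onto the functions of the parity. For $0<\delta<1$ take
\begin{equation}\label{Q}
Q:=2(\Pi-I)+2(\delta^{-1}-1)(E-I).
\end{equation}
This chain resamples its state from $\bs\pi$ at rate $2$, and resamples it within the current parity class at rate $2(\delta^{-1}-1)$. It is irreducible and reversible, and $2D=(E-\Pi)+\delta(I-E)$. The matrix $E-\Pi$ projects onto the unit vector with entries $(-1)^j$, whose inner product with $h(\omega)$ is $\sum_jb_j/(\mu_j+\ii\omega)$. Also $\|(I-E)h\|^2=\sum_{j\equiv k}\pi_j\pi_k|h_j-h_k|^2$. From \eqref{Gam} and \eqref{vhat} we obtain
\begin{equation}\label{pert}
\hat v(\omega)\prod_j(\mu_j^2+\omega^2)=|y(\ii\omega)|^2+\delta\,U_y(\omega^2),
\end{equation}
for a polynomial $U_y$ that depends smoothly on $y$ and does not depend on $\delta$. By \eqref{diff} and the form of $\bs\lambda$ found above, $U_y\in{\mathcal V}$ in all three cases.

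It remains to compensate for the last term. Read as a polynomial in $\omega^2$, the right-hand side of \eqref{pert} defines a smooth map from a neighborhood of $(y_*,0)$ in ${\mathcal V}\times\R$ into ${\mathcal V}$. Its value at $(y_*,0)$ is $P$. If $s^nz(s)$ lies in the kernel of its $y$-derivative at that point, then
\[y_0(s)z(-s)+y_0(-s)z(s)=0 .\]
Since $y_0(s)$ and $y_0(-s)$ are coprime, $y_0$ divides $z$. Since $\deg z\le m$, the polynomial $z$ is a constant multiple of $y_0$, and the display forces that constant to be $0$. The derivative is thus invertible. By the implicit function theorem, for each small $\delta>0$ there is a $y$ for which \eqref{pert} equals $P(\omega^2)$, that is, $\hat v=f$.

For $\alpha=1$ and $f$ of type (a), apply \eqref{slow} to the queue just constructed, with the same $\delta$. The first term of \eqref{vhat} becomes $\delta\sum_j2|b_j|/(\mu_j^2+\omega^2)$. It can be absorbed into $\delta U_y$, and the argument is unchanged. We have proved the following.

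\begin{theorem}\label{thm:char}
Consider Model {\sc ii} with $d\ge2$ given distinct service rates. Let $f$ be the Fourier transform of $\sum_{j=1}^da_je^{-\mu_j|u|}$, with $a_j\in\R$. For $\alpha<1$, this sum is the limiting covariance of some $d$-state system $(Q,\bs\lambda,\bs\mu)$ if and only if $f$ satisfies one of the three conditions \eqref{cases}. Here {\rm (b)} corresponds exactly to a constant arrival rate, and {\rm (c)} to constant $\lambda_j/\mu_j$. For $\alpha=1$ the necessary and sufficient condition is {\rm (a)}. In all cases $Q$ can be chosen reversible.
\end{theorem}

\subsection{An arbitrary number of states}

Let $\rho$ be any continuous covariance function, that is, a continuous real positive definite function on $\R$. Let ${\mathcal I}\subset(0,\infty)$ be a nonempty open interval. We combine Theorem \ref{thm:char} with two classical approximation steps.

For real $g\in L^2(\R)$ put $\rho_g(u):=\int g(t)g(t+u)\,\dd t$. The map $g\mapsto\rho_g$ is continuous from $L^2$ to the uniform norm. For $\eta>0$, the function $\rho(u)e^{-\eta u^2}$ has an even, nonnegative and integrable spectral density. It equals $\rho_g$ if we take for $\hat g$ the square root of that density. Truncating and translating $g$, we see that $\rho$ is a locally uniform limit of functions $\rho_g$ with $g\in L^2(0,\infty)$.

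Next, the differences $e^{-\mu t}-e^{-\mu't}$ with $\mu,\mu'\in{\mathcal I}$ span a dense subspace of $L^2(0,\infty)$. Indeed, a function orthogonal to all of them has a Laplace transform that is constant on ${\mathcal I}$. By analyticity and decay at infinity, this transform is zero.

We may therefore assume that $g(t)=\sum_{j=1}^db_je^{-\mu_jt}$ for $t>0$, with $d\ge2$ distinct rates in ${\mathcal I}$ and $\sum_jb_j=0$. Then $|\hat g|^2$ has the form \eqref{f} with $\deg P\le d-2$. Adding a small positive multiple of $(1+\omega^2)^{d-2}$ to the numerator gives a function of type (b), and changes the covariance by a uniformly small amount. Theorem \ref{thm:char}, together with \eqref{slow} if $\alpha=1$, now yields the next result.

\begin{theorem}\label{thm:dense}
Let $0<\alpha\le1$ and let ${\mathcal I}\subset(0,\infty)$ be a nonempty open interval. Every continuous covariance function is a locally uniform limit of limiting covariances of Model {\sc ii} systems with a constant arrival rate, a reversible background process, and all service rates in ${\mathcal I}$. The number of states may grow along the sequence.
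\end{theorem}

The stationary Gaussian limits are thus dense, for convergence of finite-dimensional distributions, among all centered stationary Gaussian processes with continuous covariance.

\section{Two inequalities for the background process}

In this section $Q$ is an arbitrary irreducible rate matrix. Traces are taken on $H$, which has dimension $d-1$.

\medskip
$\rhd$ We first bound $\tau(t):=\tr\big(S^{-1}\re(I-P_t)\big)$. Let $\phi_1,\ldots,\phi_{d-1}$ be a real orthonormal eigenbasis of $S$, with eigenvalues $s_l$, and put
\[{\mathcal R}(j,k):=\sum_l\frac{(\phi_l(j)-\phi_l(k))^2}{s_l}=\max_{0\ne g\in H}\frac{|g_j-g_k|^2}{\langle g,Sg\rangle}.\]
By \eqref{dir}, this is the effective resistance between $j$ and $k$ in the connected network with conductances $(\pi_jq_{jk}+\pi_kq_{kj})/2$. Effective resistance satisfies the triangle inequality \cite{KR}. By stationarity,
\[\tau(t)=\sum_l\frac{\langle\phi_l,(I-P_t)\phi_l\rangle}{s_l}=\frac12\,\E\,{\mathcal R}(J(0),J(t)),\]
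so $\tau$ is subadditive. Furthermore $\tau(0)=0$ and $\tau'(0)=\tr(S^{-1}S)=d-1$, which is Foster's identity for this network. Letting $m\to\infty$ in $\tau(t)\le m\tau(t/m)$ gives $\tau(t)\le(d-1)t$. The operator $S^{-1/2}\re(I-P_t)S^{-1/2}$ is nonnegative, so its norm is at most its trace. This proves our first inequality.

\begin{prop}\label{prop:semi}
For $t\ge0$ we have $\tr\big(S^{-1}\re(I-P_t)\big)\le(d-1)t$. In particular, $\re(I-P_t)\le(d-1)t\,S$.
\end{prop}

$\rhd$ We now turn this into a bound on the resolvent. Put
\[R:=(A+\ii I)^{-1},\qquad G:=(A+I)^{-1},\qquad T:=\re R=RSR^* .\]
We can write $A+\ii I=S^{1/2}(I+\ii Z)S^{1/2}$ with $Z$ self-adjoint. Hence $T=S^{-1/2}(I+Z^2)^{-1}S^{-1/2}$, and $0\le T\le S^{-1}$. Also $AG=\int_0^\infty e^{-t}(I-P_t)\,\dd t$, so that $\re(AG)\ge0$. Proposition \ref{prop:semi} therefore gives
\begin{equation}\label{AGT}
\re\tr(AGT)=\tr\big(T\re(AG)\big)\le\tr\big(S^{-1}\re(AG)\big)\le d-1 .
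\end{equation}
The partial fraction decomposition $AGR=\frac{1-\ii}2R+\frac{1+\ii}2G$ shows that
\[AGT=\frac{1-\ii}2\,T+\frac{1+\ii}2\,GSR^* .\]
To control the last term, note that
\[GSG^*=\re G-GG^*=\tfrac14I-(G-\tfrac12I)(G-\tfrac12I)^*\le\tfrac14I .\]
By the Cauchy-Schwarz inequality, $|\tr(GSR^*)|^2\le\tr(GSG^*)\tr(RSR^*)\le\frac14(d-1)\tr T$. With $x:=\tr T/(d-1)$, inequality \eqref{AGT} thus implies $x\le2+\sqrt{x/2}$. This forces $x<7/2$. Since $\tr T=\sum_l\re(\gamma_l+\ii)^{-1}$, applying the result to $Q/\omega$ proves our second inequality.

\begin{prop}\label{prop:res}
For every irreducible rate matrix $Q$ on $d$ states and every $\omega>0$, the nonzero eigenvalues $\gamma_l$ of $-Q$ satisfy
\[2\omega\sum_{l=1}^{d-1}\re\frac1{\gamma_l+\ii\omega}\le7(d-1).\]
\end{prop}

The linear order is optimal, as the left-hand side equals $d-1$ for $Q=\omega(\Pi-I)$. Applying the Dmitriev-Dynkin bound $|\im\gamma_l|\le\cot(\pi/d)\re\gamma_l$ to each term gives only $O(d^2)$. In fact, no information on the arguments of the eigenvalues alone can give Proposition \ref{prop:res}. If the eigenvalues of the directed cycle are moved radially to modulus $\omega$, the sum has order $d\log d$.

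\section{Extremal correlation for Model {\sc i}}

For the lower bound we show that a strongly anticorrelated queue must be close to a function of the background state. By changing the time unit we may take $u=1$.

\medskip
$\rhd$ We first treat functions of $J$, for which the order $1/d$ is the one suggested by \cite{DD}. Let $\varphi\in H$ be real with $\|\varphi\|=1$, put $\beta:=1+\langle\varphi,P_1\varphi\rangle$, and suppose that $\beta<1$. Then $\|P_1\varphi\|\ge1-\beta$, so that
\[2\int_0^1\langle P_s\varphi,SP_s\varphi\rangle\,\dd s=1-\|P_1\varphi\|^2\le2\beta .\]
Hence $g:=P_s\varphi$ satisfies $\langle g,Sg\rangle\le\beta$ for some $s\in[0,1]$. By contractivity, $\|g\|\ge1-\beta$ and $\|g+P_1g\|^2\le\|\varphi+P_1\varphi\|^2\le2\beta$. Proposition \ref{prop:semi} now gives
\[(d-1)\beta\ge\langle g,(I-P_1)g\rangle=\tfrac32\|g\|^2+\tfrac12\|P_1g\|^2-\tfrac12\|g+P_1g\|^2\ge\tfrac32-4\beta .\]
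Thus $2\beta\ge3/(d+3)$, which also holds if $\beta\ge1$. By homogeneity, every real $\varphi\in H$ satisfies
\begin{equation}\label{chain}
\E\big(\varphi(J(0))+\varphi(J(1))\big)^2\ge\frac3{d+3}\|\varphi\|^2 .
\end{equation}

$\rhd$ Now let $X(t)$ be $M(t)$ standardized to mean $0$ and variance $1$. Put $\eps:=1+r(1)$, so that $\E(X(0)+X(1))^2=2\eps$. Decompose
\[X(t)=\varphi(J(t))+\xi(t),\qquad\varphi(j):=\E(X(0)\,|\,J(0)=j).\]
In Model {\sc i}, all jobs present at time $0$ have the same probability $a(J(0))$ of being present at time $1$. Consequently $\E(X(1)\,|\,X(0),J(0))$ equals $a(J(0))X(0)$ plus a function of $J(0)$. Since $\xi(0)$ is orthogonal to all functions of $J(0)$,
\[\E\big[\xi(0)(X(0)+X(1))\big]=\E\big[(1+a(J(0)))\,\xi(0)^2\big]\ge\E\,\xi(0)^2 .\]
By Cauchy-Schwarz, $\E\,\xi(0)^2\le2\eps$. It follows that $\|\varphi\|^2\ge1-2\eps$. By the triangle inequality in $L^2$, it also follows that the left-hand side of \eqref{chain} is at most $(3\sqrt{2\eps})^2=18\eps$. We conclude that $6(d+3)\eps\ge1-2\eps$, that is, $\eps\ge1/(6d+20)$.

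\medskip
$\rhd$ For an example, let $d\ge3$ and let $J$ jump from $j$ to $j+1$ (mod $d$) at rate $q$. With $\vartheta:=2\pi/d$, take $\mu_j=\mu$ and $\lambda_j=N\mu(2+\cos j\vartheta)$. The two models then coincide. By \eqref{total} in Appendix A, as $N\to\infty$ the function $r$ tends to the correlation function of $\int_0^\infty\mu e^{-\mu s}\cos(\vartheta J(t-s))\,\dd s$. As $\mu\to\infty$ this variable tends in $L^2$ to $\cos(\vartheta J(t))$, whose correlation at lag $1$ is $e^{-q(1-\cos\vartheta)}\cos(q\sin\vartheta)$. For $q=\pi/\sin\vartheta$ this equals $-e^{-\pi\tan(\pi/d)}\le-1+\pi\tan(\pi/d)$.

\begin{theorem}\label{thm:I}
For Model {\sc i} with $d\ge3$ background states,
\[\frac1{6d+20}\le\eps\hI(d)\le\pi\tan\frac\pi d .\]
\end{theorem}

\section{Extremal correlation for Model {\sc ii}}

In Model {\sc ii} the jobs present have different survival probabilities, and the argument of Section 5 breaks down. We work with spectral densities instead. A correlation near $-1$ at lag $u$ requires the spectral mass to be concentrated near the odd multiples of $\pi/u$. The following proposition, proved in Appendix B, limits this concentration in terms of the poles. Both its proof and the example below use the idea behind Clark's quadrature formula and orthogonal kernels for inner functions \cite{Cl}. We give direct arguments.

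\begin{prop}\label{prop:phase}
Let $p(s)=\prod_l(s+z_l)$ be a real polynomial with $\re z_l>0$ for all $l$. Suppose that, for some $L\ge1$,
\begin{equation}\label{L}
2\omega\sum_l\re\frac1{z_l+\ii\omega}\le L\qquad\mbox{for all }\omega>0 .
\end{equation}
Let $f\ge0$ be an integrable function on $\R$ such that $f(\omega)|p(\ii\omega)|^2$ is a polynomial. Then, for all $u>0$,
\[\int_\R(1+\cos\omega u)f(\omega)\,\dd\omega\ge\frac{\pi^4}{2(L+8)^2}\int_\R f(\omega)\,\dd\omega .\]
\end{prop}

$\rhd$ We first derive the lower bounds. If $f$ is a spectral density, the ratio of the two integrals is one plus the correlation at lag $u$. A real $z_l$ contributes $2\omega z_l/(z_l^2+\omega^2)\le1$ to \eqref{L}. There are three cases.
\begin{itemize}
\item[$\circ$] For the unscaled queue with arbitrary $Q$, the entries of $D(s)$ have common denominator $\det(s+A)$. By \eqref{chat}, Proposition \ref{prop:phase} applies to $\hat c$ with $p(s)=\det(s+A)\prod_j(s+\mu_j)$. By Proposition \ref{prop:res} we may take $L=7(d-1)+d=8d-7$.

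\item[$\circ$] If $Q$ is reversible, then $A=S$, and in the notation of Section 4 formula \eqref{chat} becomes
\[\hat c(\omega)=\sum_j\frac{2\pi_j\lambda_j}{\mu_j^2+\omega^2}+\sum_l\frac{2s_l}{s_l^2+\omega^2}\,|\langle\phi_l,h(\omega)\rangle|^2 .\]
Each summand is nonnegative and admits a polynomial $p$ of degree at most $d+1$ with real zeros. We apply Proposition \ref{prop:phase} with $L=d+1$ to each summand, and add the inequalities.

\item[$\circ$] For the limiting covariance, \eqref{vhat} allows $p(s)=\prod_j(s+\mu_j)$ and $L=d$, whatever $Q$ is.
\end{itemize}

$\rhd$ We next construct the example, at lag $u=1$. For $d\ge3$ put
\[\nu:=\pi\cos\frac\pi d,\qquad\kappa:=\pi\sin\frac\pi d,\qquad x_\pm:=\pi\pm\kappa,\qquad B(\omega):=\Big(\frac{\nu-\ii\omega}{\nu+\ii\omega}\Big)^d .\]
For real $\omega$ we have $B(\omega)=e^{-2\ii d\arctan(\omega/\nu)}$. Since $x_+x_-=\nu^2$,
\[\arctan(x_+/\nu)-\arctan(x_-/\nu)=\arctan(\kappa/\nu)=\pi/d .\]
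Thus $B(x_+)=B(x_-)=:b$, with $|b|=1$. It follows that
\[F(\omega):=\frac{1-\bar bB(\omega)}{(\omega-x_+)(\omega-x_-)}\]
is a nonzero polynomial of degree at most $d-2$, divided by $(\nu+\ii\omega)^d$. It is analytic in the closed lower half-plane and is $O(|\omega|^{-2})$, so $\int_\R F=0$. On the real line $|1-\bar bB|^2=2\re(1-\bar bB)$, and therefore
\[\int_\R\big((\omega-\pi)^2-\kappa^2\big)|F(\omega)|^2\,\dd\omega=2\re\int_\R F(\omega)\,\dd\omega=0 .\]
As $1+\cos\omega\le(\omega-\pi)^2/2$, we obtain
\begin{equation}\label{ex}
\int_\R(1+\cos\omega)|F(\omega)|^2\,\dd\omega\le\frac{\kappa^2}2\int_\R|F(\omega)|^2\,\dd\omega,\qquad\mbox{where }\ \frac{\kappa^2}2<\frac{\pi^4}{2d^2}.
\end{equation}

The same inequality holds for $|F(\omega)|^2+|F(-\omega)|^2$. This function equals $P(\omega^2)/(\nu^2+\omega^2)^d$ for a real polynomial $P$ of degree at most $d-2$. For $\eta>0$ put $\mu_j:=\nu+j\eta$ and
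\[f_\eta(\omega):=\frac{P(\omega^2)+\eta(1+\omega^2)^{d-2}}{\prod_j(\mu_j^2+\omega^2)} .\]
This is of type (b). By Theorem \ref{thm:char} it equals $\hat v$, for $\alpha<1$, in a system with $d$ states, a constant arrival rate and reversible $Q$. By \eqref{ex} and dominated convergence, $1+v(1)/v(0)<\pi^4/(2d^2)$ once $\eta$ is small. This strict inequality carries over to $\alpha=1$ by \eqref{slow}, and to the queue itself, with $N$ large, by \eqref{conv}. We have arrived at our main result.

\begin{theorem}\label{thm:II}
For Model {\sc ii} with $d\ge3$ background states,
\[\frac{\pi^4}{2(8d+1)^2}\le\eps\hII(d)\le\frac{\pi^4}{2d^2}.\]
If the infimum is restricted to reversible background processes, it lies between $\pi^4/(2(d+9)^2)$ and $\pi^4/(2d^2)$. For each $0<\alpha\le1$, the infimum of $1+v(u)/v(0)$ over all $u>0$ and all $d$-state systems with $v(0)>0$ lies between $\pi^4/(2(d+8)^2)$ and $\pi^4/(2d^2)$. All three upper bounds are achieved by systems with a constant arrival rate, a reversible background process, and $\max_j\mu_j/\min_j\mu_j$ arbitrarily close to $1$.
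\end{theorem}

The examples use a small $\delta$ in \eqref{Q}, and hence two well-separated time scales in the background process. The unscaled examples also use a large $N$. We have not quantified either requirement.

\section{Numerical examples}

We illustrate the results with values computed from the formulae above. The first two examples concern the limit of Model {\sc ii} with $\alpha<1$.

Negative correlation occurs already for $d=2$. Take $\bs\lambda=\bs\mu=(1,2)^{\rm T}$ and any irreducible $Q$. By \eqref{diff}, $v(u)/v(0)=2e^{-2u}-e^{-u}$ for $u\ge0$. The minimum is $-1/8$, at $u=\log4$.

With three states it occurs for Poisson arrivals. Take $\bs\mu=(1,2,3)^{\rm T}$, $\bs\pi=(\frac18,\frac12,\frac38)^{\rm T}$, a constant arrival rate, and $Q$ as in \eqref{Q}. As $\delta\downarrow0$,
\[v(u)/v(0)\to\tfrac12\big({-5}e^{-u}+16e^{-2u}-9e^{-3u}\big).\]
The minimum of this function is $-475/2187\approx-0.217$, at $u=\log(27/5)$.

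Finally, consider the unscaled queues. In Model {\sc ii} with a reversible background process, a correlation of $-0.99$ requires at least $61$ states, and $70$ suffice. A correlation of $-0.9999$ can be reached with $698$ states in Model {\sc ii}, whereas Model {\sc i} requires at least $1664$.

\section*{Appendix A}

We derive \eqref{chat} by conditioning on $J$, as in \cite{BDM,DA}. Given $J$, the pairs of arrival times and durations form a Poisson process. The conditional covariance of $M(0)$ and $M(u)$ is then the conditional mean number of jobs present at both times. The law of total covariance gives
\begin{equation}\label{total}
c(u)=\sum_j\frac{\pi_j\lambda_j}{\mu_j}e^{-\mu_j|u|}+\Cov(Y(0),Y(u)),\qquad Y(t):=\sum_j\int_0^\infty\lambda_je^{-\mu_js}1_{\{J(t-s)=j\}}\,\dd s .
\end{equation}
Put $C_{jk}(t):=\Cov(1_{\{J(0)=j\}},1_{\{J(t)=k\}})$. Then
\[\Cov(Y(0),Y(u))=\sum_{j,k}\int_0^\infty\!\!\int_0^\infty\lambda_j\lambda_ke^{-\mu_js-\mu_ks'}C_{jk}(u+s-s')\,\dd s\,\dd s',\]
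which has Fourier transform $\sum_{j,k}h_j(-\omega)h_k(\omega)\hat C_{jk}(\omega)$. For $t\ge0$ we have $C_{jk}(t)=C_{kj}(-t)=\pi_j(e^{tQ}-\Pi)_{jk}$. Hence $\hat C_{jk}(\omega)=\pi_jD_{jk}(\ii\omega)+\pi_kD_{kj}(-\ii\omega)$, and \eqref{chat} follows.

\section*{Appendix B}

We prove Proposition \ref{prop:phase}. Condition \eqref{L} is unchanged if all $z_l$ are multiplied by the same positive number, so we may take $u=1$. Define
\[y:=\frac\pi{L+2\pi},\qquad\Delta:=\pi\tanh y,\qquad w(x):=\Big(\frac{\sin(x/2)}{x/2}\Big)^4 .\]
For $k\in{\mathbb Z}$ let $\omega_k:=(2k+1)\pi$ and
\[\psi_k(\omega):=\big((\omega-\omega_k)^2-\Delta^2\big)\,w(\omega-\omega_k)f(\omega).\]
This function is nonnegative outside $I_k:=[\omega_k-\Delta,\omega_k+\Delta]$. We claim that $m_k:=\int_\R\psi_k\ge0$.

Consider $\Phi(\omega):=e^{2\ii\omega}p(\ii\omega)/p(-\ii\omega)$, which has modulus one on $\R$. The function $f$ is rational with denominator $p(\ii\omega)p(-\ii\omega)$, and it is $O(|\omega|^{-2})$ because it is integrable. The polynomial $p(-\ii\omega)$ has no zeros in the closed upper half-plane, and $|w(x)|\le16e^{2|\im x|}/|x|^4$. For each integer $n\ge1$, the function $\psi_k\Phi^n$ is therefore analytic in the closed upper half-plane, and is $O(|\omega|^{-4})$ there. Hence $\int_\R\psi_k\Phi^n=0$. By conjugation the same holds for $n\le-1$. The image under $\Phi$ of the signed measure $\psi_k(\omega)\,\dd\omega$ is thus $m_k$ times the uniform distribution on the unit circle.

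Write $\Phi=e^{\ii\theta}$ on $\R$ with $\theta$ smooth. Since $p$ is real, $\theta'$ is even, and by \eqref{L}
\[0<\theta'(\omega)=2+2\sum_l\re\frac1{z_l+\ii\omega}\le2+\frac L{|\omega|}.\]
As $|\omega_k|\ge\pi$, the increase of $\theta$ over $I_k$ is at most
\[4\Delta+L\log\frac{\pi+\Delta}{\pi-\Delta}=4\pi\tanh y+2Ly<(4\pi+2L)y=2\pi .\]
So $\Phi(I_k)$ misses an arc of positive length. On the preimage of that arc $\psi_k\ge0$. The image measure of the arc is therefore nonnegative, which proves the claim.

We now sum over $k$. The identity $\sum_k(x-2\pi k)^{-2}=1/(4\sin^2(x/2))$ and its second derivative give
\[\sum_k(\omega-\omega_k)^2w(\omega-\omega_k)=2(1+\cos\omega),\qquad\sum_kw(\omega-\omega_k)=\frac{2-\cos\omega}3 .\]
Both series have nonnegative terms, so they can be integrated against $f$ termwise. We may assume that $\int f=1$, and we put $\eps:=\int(1+\cos\omega)f(\omega)\,\dd\omega$. The inequality $\sum_km_k\ge0$ then reads $2\eps\ge\Delta^2(1-\eps/3)$. Using $\coth^2y\le1+y^{-2}$, we conclude that
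\[\frac1\eps\le\frac2{\Delta^2}+\frac13\le\frac2{\pi^4}\Big((L+2\pi)^2+\pi^2+\frac{\pi^4}6\Big)\le\frac{2(L+8)^2}{\pi^4}.\]
The last step holds because $\pi^2+\pi^4/6<27<(L+8)^2-(L+2\pi)^2$ for $L\ge1$. This completes the proof.

\end{document}
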